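\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lest}{\leq_{\mathrm{st}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Distributional Rank Ordering and Sharp Inversion Bounds\\
for Null-Space SVD Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SVD of a noisy matrix sorts directions by their training residuals.  We
ask how much of this order survives on new data.  Li, Cohen and Puzis proved
that, under Gaussian training, the expected generalization risks follow the
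same order when the nonzero signal eigenvalues are equal.  We prove that the
entire risk distributions are ordered, strictly at every interior threshold,
for every nonscalar covariance.  The result holds conditionally on the sample
eigenvalues, in every dimension and at every sample size.  We also compare
two directions computed from one training matrix.  The direction with the
smaller singular value generalizes better with probability above one half,
and the odds of an inversion decay exponentially in its size, with an
explicit constant that is optimal for each covariance.  Both results come
from a representation of the sample eigenvectors by independent biased signs.
A subspace version orders generalized variances.  Finally, we obtain the
leading small- and large-noise risk gaps in closed form, without assumptions
on remainders.
\end{abstract}

\section{Contributions}

Our starting point is the rank-ordering theorem of Li, Cohen and Puzis
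\cite[Theorem~1]{lcp}, which compares expected risks for an isotropic signal
subspace.  For unequal spikes, that paper gives a sufficient overlap
criterion and checks it by simulation in one example.  We add four results.
\begin{enumerate}
\item We replace the comparison of expectations by strict stochastic
dominance, and we remove isotropy (Theorem~\ref{thm:dominance}).  All
cumulative population overlaps are ordered jointly.  The expected ranking and
the overlap criterion are first-moment consequences.

\item We control the order within a single trial
(Theorem~\ref{thm:inversion}).  This concerns the joint law of two risks and
does not follow from a comparison of their marginal laws.  The bound has no
dimension factor, and its exponent cannot be increased for any covariance.

\item We extend the distributional comparison to subspaces spanned by several
singular vectors (Theorem~\ref{thm:subspace}).

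\item We derive the two leading constants of the equal--ranked--equal law
(Proposition~\ref{prop:endpoints} and Corollary~\ref{cor:spread}).  In
\cite{lcp} they come from assumed \(L^1\) expansions and are calibrated by
Monte Carlo.
\end{enumerate}

\section{Problem setting}

The training matrix is
\begin{equation}
 \widetilde Z=HX+\sigma\cE\in\R^{m\times\tau},
 \qquad m\geq2,\quad \tau\geq1,\quad \sigma>0,
\end{equation}
where \(H\in\R^{m\times n}\) is fixed and all entries of \(X\) and \(\cE\)
are independent standard Gaussians.  Put
\begin{equation}
 B=HH^T,\qquad \Sigma=B+\sigma^2I_m,\qquad
 C=\sigma^{-2}I_m-\Sigma^{-1}.
\end{equation}
We assume only that \(\Sigma\) is not a multiple of the identity.  Every
nonscalar positive definite matrix arises in this way.  Let
\(s_1<\cdots<s_p\) be the distinct eigenvalues of \(\Sigma\), with spectral
projectors \(\Pi_1,\ldots,\Pi_p\).  Then \(C=\sum_kc_k\Pi_k\), and the numbers
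\(c_k=\sigma^{-2}-s_k^{-1}\) increase strictly.

Diagonalize the Gram matrix as
\begin{equation}
 A=\widetilde Z\widetilde Z^T=U\Lambda U^T,
 \qquad \Lambda=\diag(\lambda_1,\ldots,\lambda_m),
 \qquad \lambda_1\leq\cdots\leq\lambda_m,
\end{equation}
with \(U=[u_1,\ldots,u_m]\) drawn uniformly from the orthogonal matrices that
satisfy this identity.  Our ranks start at one, whereas those of \cite{lcp}
start at zero.  The mean squared residual of \(u_i\) on a fresh measurement,
and its training expectation, are
\begin{equation}
 R_i=u_i^T\Sigma u_i=\sigma^2+u_i^TBu_i,
 \qquad \varepsilon_i(\sigma)=\E[R_i].
\end{equation}
For a unit vector \(u\), collect the cumulative population overlaps in
\begin{equation}
 T(u)=(T_2(u),\ldots,T_p(u)),
 \qquad T_\ell(u)=\sum_{k\geq\ell}u^T\Pi_ku.
\end{equation}

When \(B=0\), the matrix \(U\) is Haar distributed and independent of
\(\Lambda\).  The likelihood ratio of \(\widetilde Z\) with respect to that
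case is proportional to \(\exp\{\tfrac12\tr(CA)\}\).  Hence the conditional
law of \(U\) given \(\Lambda\) is
\begin{equation}
 \PP_\Lambda(dU)\ \propto\
 \exp\bigl\{\tfrac12\tr(CU\Lambda U^T)\bigr\}\,dU,
 \label{eq:law}
\end{equation}
where \(dU\) is Haar measure on \(O(m)\).  We write \(\E_\Lambda\) for its
expectation.  Every nonempty open subset of \(O(m)\) has positive
probability, and columns with equal sample eigenvalues are exchangeable.

For random vectors, \(Y\lest Y'\) means that \(\E F(Y)\leq\E F(Y')\) for every
bounded Borel function \(F\) that is nondecreasing in each coordinate.  This
order is preserved by weak limits, and a finite chain of such inequalities
can be realized almost surely on one probability space \cite{kko}.  By
mollification and the first of these facts, it suffices to test smooth \(F\).

\section{Exact sign representation}

Exchanging two columns of \(U\) changes the exponent in \eqref{eq:law} by a
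multiple of \(u_j^TCu_j-u_i^TCu_i\).  When \(p\geq3\), this difference and
\(R_j-R_i\) can have opposite signs, which is the obstruction identified in
\cite{lcp}.  We avoid it by splitting the exchange into \(m-1\) reflections.
Each of them moves the two differences in the same direction.

\subsection{Ritz vectors on a hyperplane}

The Ritz values and Ritz vectors of \(C\) on a subspace are the eigenvalues
and eigenvectors of its compression to that subspace.  Call a matrix
\emph{aligned} if it has the form \(M=\sum_kb_k\Pi_k\) with
\(b_1<\cdots<b_p\), and set
\begin{equation}
 \alpha_M=\min_{k<l}\frac{b_l-b_k}{c_l-c_k}>0,
 \qquad
 L_M=\max_{k<l}\frac{b_l-b_k}{c_l-c_k}.
\end{equation}
The covariance \(\Sigma\) is aligned.  Its difference quotients are
\(s_ks_l\), so \(L_\Sigma=s_{p-1}s_p\).

\begin{prop}[Common sign of the cross terms]
\label{prop:ritz}
Let \(u,v\) be orthonormal and satisfy \(Cv=\nu v+\gamma u\) with
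\(\gamma\geq0\).  For every aligned \(M\) and every \(w\perp v\),
\begin{equation}
 \boxed{\alpha_M\gamma\leq v^TMu\leq L_M\gamma,
 \qquad |v^TMw|\leq L_M\gamma\|w\|_2.}
 \label{eq:ritz}
\end{equation}
\end{prop}

\begin{proof}
The weights \(\pi_k=v^T\Pi_kv\) sum to one, and
\(\nu=v^TCv=\sum_k\pi_kc_k\).  Writing variances and covariances under
\(\pi\) as sums over pairs gives
\begin{align*}
 \gamma^2=\|(C-\nu I_m)v\|_2^2
   &=\sum_{k<l}\pi_k\pi_l(c_l-c_k)^2,\\
 \gamma\,v^TMu=v^TM(C-\nu I_m)v
   &=\sum_{k<l}\pi_k\pi_l(b_l-b_k)(c_l-c_k),\\
 \|(I_m-vv^T)Mv\|_2^2
   &=\sum_{k<l}\pi_k\pi_l(b_l-b_k)^2.
\end{align*}
The third sum is at most \(L_M^2\gamma^2\), which bounds \(|v^TMw|\).  The
second lies between \(\alpha_M\gamma^2\) and \(L_M\gamma^2\), which bounds
\(v^TMu\) when \(\gamma>0\).  When \(\gamma=0\), taking \(w=u\) gives
\(v^TMu=0\).
\end{proof}

\subsection{Conditional independence}

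Fix \(\Lambda\) and ranks \(i<j\).  Put
\begin{equation}
 \delta=\lambda_j-\lambda_i,
 \qquad
 u(\theta)=\cos\theta\,u_i+\sin\theta\,u_j,
 \qquad
 u'(\theta)=-\sin\theta\,u_i+\cos\theta\,u_j.
\end{equation}
For a fixed \(\theta\in(0,\pi/2)\), abbreviate these vectors by \(u\) and
\(u'\).  They satisfy
\begin{equation}
 Au=\bar\lambda u+d\,u',
 \qquad
 \bar\lambda=\lambda_i\cos^2\theta+\lambda_j\sin^2\theta,
 \qquad d=\delta\sin\theta\cos\theta.
 \label{eq:Au}
\end{equation}
As a measurable function of \(u\) alone, choose orthonormal Ritz vectors
\(v_1,\ldots,v_{m-1}\) of \(C\) on \(u^\perp\), oriented so that
\[
 Cv_a=\nu_av_a+\gamma_au,\qquad \gamma_a\geq0.
\]
Expand the second vector in this basis:
\begin{equation}
 u'=\sum_{a=1}^{m-1}\xi_az_av_a,
 \qquad \xi_a\in\{-1,1\},\quad z_a>0.
\end{equation}
The coefficients are nonzero almost surely, because under Haar measure \(u'\)
is conditionally uniform on the unit sphere of \(u^\perp\).  Let \(\cF\) be
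the \(\sigma\)-field generated by \(u\) and \(z_1,\ldots,z_{m-1}\).

\begin{prop}[Independent biased signs]
\label{prop:signs}
Under \(\PP_\Lambda\), the signs \(\xi_a\) are independent given \(\cF\), and
\begin{equation}
 \boxed{\PP_\Lambda(\xi_a=\pm1\mid\cF)=\frac{e^{\pm h_a}}{2\cosh h_a},
 \qquad h_a=d\,\gamma_az_a\geq0.}
 \label{eq:signs}
\end{equation}
Consequently, if \(\phi\) is an \(\cF\)-measurable nondecreasing function on
\(\{-1,1\}^{m-1}\), then
\begin{equation}
 \E_\Lambda[\phi(-\xi)\mid\cF]\leq\E_\Lambda[\phi(\xi)\mid\cF].
 \label{eq:sign-order}
\end{equation}
The inequality is strict whenever \(\phi\) is nonconstant and depends only on
coordinates with \(h_a>0\).
\end{prop}

\begin{proof}
Evaluate the trace in the basis \(u,v_1,\ldots,v_{m-1}\).  By \eqref{eq:Au},
\begin{equation}
 \tfrac12\tr(CA)
 =\tfrac12\bar\lambda\,u^TCu
  +\tfrac12\sum_a\nu_a\,v_a^TAv_a+\sum_ah_a\xi_a.
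 \label{eq:trace}
\end{equation}
Under Haar measure, the conditional law of \(U\) given \(u\) is invariant
under left multiplication by any orthogonal matrix that fixes \(u\).  The
reflection \(I_m-2v_av_a^T\) is such a matrix.  It reverses \(\xi_a\), and it
preserves the other signs, every \(z_b\), and every \(v_b^TAv_b\).  Under
Haar measure, \(\xi\) is therefore uniform given \(\cF\) and the numbers
\(v_b^TAv_b\).  Only the last sum in \eqref{eq:trace} varies under this
conditioning.  Reweighting by \eqref{eq:law} gives the product law
\eqref{eq:signs}, which depends on the conditioning only through \(\cF\).

Since \(h_a\geq0\), we can couple \(\xi\), independently in each coordinate,
with a vector \(\tilde\xi\leq\xi\) that has the conditional law of \(-\xi\).
This proves \eqref{eq:sign-order}.  With positive probability,
\(\tilde\xi_a=-1\) and \(\xi_a=1\) for all \(a\) with \(h_a>0\).  Under the
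last hypothesis, \(\phi(\tilde\xi)=\min\phi<\max\phi=\phi(\xi)\) on that
event.
\end{proof}

\section{Finite-sample ranking of the generalization risks}

\subsection{Why the risk distributions are ranked}

We rotate \(u_i\) into \(u_j\) in finitely many steps and apply the sign
representation at the midpoint of each step.

\begin{theorem}[Distributional rank ordering for every covariance]
\label{thm:dominance}
Let \(\lambda_i<\lambda_j\).  Then \(T(u_i)\lest T(u_j)\) under
\(\PP_\Lambda\), and
\begin{equation}
 \boxed{\PP_\Lambda(R_i>r)<\PP_\Lambda(R_j>r)
 \qquad\text{for every }r\in(s_1,s_p).}
 \label{eq:dominance}
\end{equation}
\end{theorem}

\begin{proof}
Take a finite family of aligned matrices \(M\), and let \(\Psi(y)\) be the
vector of the quadratic forms \(y^TMy\).  Choose an integer \(N\) so large
that \(\chi=\pi/(4N)\) satisfies \(\tan\chi\leq\alpha_M/L_M\) for each \(M\)
in the family.  Fix \(\theta=(2k-1)\chi\) with \(1\leq k\leq N\), and use the
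notation of Proposition~\ref{prop:signs} at this angle.  Then
\begin{equation}
 u(\theta\pm\chi)=y(\pm\xi),
 \qquad
 y(\xi)=\cos\chi\,u+\sin\chi\sum_a\xi_az_av_a,
\end{equation}
and the map \(y(\cdot)\) is \(\cF\)-measurable.

Change \(\xi_a\) from \(-1\) to \(1\) while holding the other signs fixed.
The vector \(w=\sum_{b\ne a}\xi_bz_bv_b\) is orthogonal to \(v_a\) and has
norm at most one.  By Proposition~\ref{prop:ritz}, the resulting change in
\(y^TMy\) is
\begin{equation}
\begin{split}
 &4z_a\sin\chi\,\bigl(\cos\chi\,v_a^TMu+\sin\chi\,v_a^TMw\bigr)\\
 &\qquad\geq4z_a\gamma_a\sin\chi\,(\alpha_M\cos\chi-L_M\sin\chi)\geq0.
\end{split}
\end{equation}
The same proposition shows that the change is zero when \(\gamma_a=0\).
Thus, for every bounded nondecreasing Borel function \(F\), the function
\(\phi=F\circ\Psi\circ y\) is nondecreasing and depends only on coordinates
with \(h_a>0\).  Averaging \eqref{eq:sign-order} yields
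\begin{equation}
 \E_\Lambda F\bigl(\Psi(u(\theta-\chi))\bigr)
 \leq\E_\Lambda F\bigl(\Psi(u(\theta+\chi))\bigr).
 \label{eq:step}
\end{equation}
The \(N\) steps join \(u(0)=u_i\) to \(u(\pi/2)=u_j\), so
\(\Psi(u_i)\lest\Psi(u_j)\).  Apply this to the aligned matrices
\(\sum_{k\geq\ell}\Pi_k+\eta C\), \(2\leq\ell\leq p\), and let
\(\eta\downarrow0\).  We obtain \(T(u_i)\lest T(u_j)\).

For \eqref{eq:dominance}, take the single matrix \(M=\Sigma\) and
\(F=\mathbf 1_{(r,\infty)}\).  It suffices to make the first step strict.
Write \(r=s_1+(s_p-s_1)\sin^2\psi\) with \(0<\psi<\pi/2\), and increase \(N\)
until \(\chi<\min(\psi,\pi/2-\psi)\).  Let \(e_-\) and \(e_+\) be unit
eigenvectors of \(\Sigma\) for \(s_1\) and \(s_p\).  The two vectors
\[
 \cos(\psi\pm\chi)\,e_-+\sin(\psi\pm\chi)\,e_+
\]
form the angle \(2\chi\), and their risks lie on opposite sides of \(r\).
Hence the open set
\[
 \bigl\{U:\ u(0)^T\Sigma u(0)<r<u(2\chi)^T\Sigma u(2\chi)\bigr\}
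\]
is nonempty and has positive probability.  On it,
\(\phi(-\xi)\ne\phi(\xi)\).  The \(\cF\)-measurable event that \(\phi\) is
nonconstant therefore has positive probability, and
Proposition~\ref{prop:signs} makes \eqref{eq:step} strict for \(k=1\).
\end{proof}

Because \(R_i=s_1+\sum_{\ell\geq2}(s_\ell-s_{\ell-1})T_\ell(u_i)\), there is
one coupling of the \(m\) marginal laws in which the risk and every
cumulative overlap are nondecreasing in rank.  Taking expectations also shows
that the overlap inequalities in \cite[Proposition~7]{lcp} always hold across
the nonzero population gaps.

\subsection{Inversions within one training realization}

The coupling just described is not the actual joint law of the singular
vectors.  Under that law, an inversion \(R_i>R_j\) has positive probability.
The next theorem bounds its frequency and its size.

\begin{theorem}[Sharp inversion bound]
\label{thm:inversion}
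Let \(\lambda_i<\lambda_j\) and \(\kappa=1/(2s_{p-1}s_p)\).  For
\(0\leq t<s_p-s_1\),
\begin{equation}
 \boxed{\PP_\Lambda(R_i-R_j>t)
 <e^{-\kappa(\lambda_j-\lambda_i)t}\,\PP_\Lambda(R_j-R_i>t).}
 \label{eq:inversion}
\end{equation}
In particular,
\begin{equation}
 \PP_\Lambda(R_i<R_j)>\frac12,
 \qquad
 \PP_\Lambda(R_i>R_j+t)<\frac{1}{1+e^{\kappa(\lambda_j-\lambda_i)t}}.
 \label{eq:majority}
\end{equation}
For every nonscalar \(\Sigma\), if \(\kappa\) is replaced by a larger number,
then \eqref{eq:inversion} fails for some \(i,j,t\) and some \(\Lambda\) with
distinct positive entries.
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:signs} at \(\theta=\pi/4\).  Then
\(u_j=(u+u')/\sqrt2\) and \(u_i=(u-u')/\sqrt2\), so
\begin{equation}
 D:=R_j-R_i=2u^T\Sigma u'=\sum_a\xi_aw_a,
 \qquad w_a=2z_a\,v_a^T\Sigma u.
\end{equation}
Proposition~\ref{prop:ritz} gives
\(0\leq w_a\leq2L_\Sigma\gamma_az_a=\gamma_az_a/\kappa\).  Therefore
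\[
 h_a=\tfrac12\delta\gamma_az_a\geq h_a^0:=\tfrac12\kappa\delta w_a.
\]
Work conditionally on \(\cF\).  Couple \(\xi\) with independent signs
\(\xi_a^0\leq\xi_a\) that follow \eqref{eq:signs} with \(h_a^0\) in place of
\(h_a\).  Then \(D^0=\sum_a\xi_a^0w_a\leq D\).  The probability of a sign
pattern \(\xi^0\) is proportional to \(\exp(\kappa\delta D^0/2)\), so
reversing all signs multiplies it by \(\exp(-\kappa\delta D^0)\).  It follows
that
\begin{align*}
 \PP(D<-t\mid\cF)
 &\leq\PP(D^0<-t\mid\cF)
  =\E\bigl[e^{-\kappa\delta D^0}\mathbf 1_{\{D^0>t\}}\mid\cF\bigr]\\
 &\leq e^{-\kappa\delta t}\,\PP(D^0>t\mid\cF)
  \leq e^{-\kappa\delta t}\,\PP(D>t\mid\cF).
\end{align*}
The middle inequality is strict when \(\sum_aw_a>t\).  That event contains
the nonempty open set \(\{D>t\}\), up to a null set.  Averaging proves
\eqref{eq:inversion}.  The polynomial \(D\) is nonconstant on each component
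of \(O(m)\), so its law has no atoms.  Together with
\eqref{eq:inversion}, this gives \eqref{eq:majority}.

It remains to prove optimality.  Let \(V_*\) be the range of
\(\Pi_{p-1}+\Pi_p\), and let \(k=\dim V_*\geq2\).  Fix \(\Lambda^0\) with
increasing distinct positive entries.  Obtain \(\Lambda^N\) by adding \(N\)
to its last \(k\) entries, and take \((i,j)=(m-1,m)\).  The gap \(\delta\)
does not depend on \(N\).

The additional factor in \eqref{eq:law} is
\(\exp\{\frac N2\sum_{l>m-k}u_l^TCu_l\}\).  It is invariant under right
multiplication by \(O(m-k)\times O(k)\), and it is maximal exactly on the
coset where the last \(k\) columns span \(V_*\).  Hence
\(\PP_{\Lambda^N}\) converges weakly to the law \(\PP_\infty\) obtained by
weighting the uniform measure on this coset with
\(\exp\{\frac12\tr(CU\Lambda^0U^T)\}\).

On \(V_*\), the matrix \(C-2\kappa\Sigma\) is scalar.  Exchanging the last
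two columns therefore multiplies the limiting density by
\(e^{-\kappa\delta D}\).  Under \(\PP_\infty\), the variable \(D\) has no
atoms and has support \([-g,g]\), where \(g=s_p-s_{p-1}\).  Given
\(\kappa'>\kappa\), choose \(t<g\) with \(\kappa't>\kappa g\).  Then
\[
 \PP_\infty(D<-t)
 =\E_\infty\bigl[e^{-\kappa\delta D}\mathbf 1_{\{D>t\}}\bigr]
 >e^{-\kappa'\delta t}\,\PP_\infty(D>t).
\]
This strict inequality persists for all sufficiently large \(N\).
\end{proof}

\begin{coro}[Ranking over the training ensemble]
\label{cor:ensemble}
Let \(i<j\) and \(j>m-\tau\); the second condition is automatic when
\(\tau\geq m-1\).  Then
\begin{equation}
 \PP(R_i>r)<\PP(R_j>r)\quad(s_1<r<s_p),
 \qquad \PP(R_i<R_j)>\tfrac12,
 \qquad \varepsilon_i<\varepsilon_j.
\end{equation}
\end{coro}

\begin{proof}
Almost surely, \(A\) has \(\min(m,\tau)\) positive eigenvalues and they are
distinct.  Thus \(\lambda_i<\lambda_j\), and we can average the two theorems
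over \(\Lambda\).  Integration in \(r\) gives the last inequality.
\end{proof}

Theorem~1 of \cite{lcp} is the last inequality in the case \(p=2\),
\(\tau\geq m\).

\section{Ranking of retained subspaces}

Let \(1\leq q<m\).  For a \(q\)-dimensional subspace \(V\), let \(\nu_a(V)\)
be the Ritz values of \(C\) on \(V\) in increasing order, and define
\begin{equation}
 \Theta(V)=\bigl(\nu_1(V),\ldots,\nu_q(V),
   -\nu_1(V^\perp),\ldots,-\nu_{m-q}(V^\perp)\bigr).
\end{equation}
For a set \(I\) of \(q\) ranks, let \(Q_I\) have the columns \(u_i\),
\(i\in I\), and let \(V_I\) be its range.  The test residual has covariance
\(Q_I^T\Sigma Q_I\), whose determinant is its generalized variance.

\begin{theorem}[Subspace ordering]
\label{thm:subspace}
Let \(I=\{i_1<\cdots<i_q\}\) and \(J=\{j_1<\cdots<j_q\}\) satisfy
\(i_a\leq j_a\) for all \(a\).  Under \(\PP_\Lambda\),
\begin{equation}
 \boxed{\Theta(V_I)\lest\Theta(V_J),
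 \qquad
 \det(Q_I^T\Sigma Q_I)\lest\det(Q_J^T\Sigma Q_J).}
\end{equation}
\end{theorem}

\begin{proof}
By replacing one index at a time, starting with the largest, we may assume
\(I=K\cup\{i\}\) and \(J=K\cup\{j\}\) with \(i<j\).  Let \(V(\theta)\) be
spanned by \(u(\theta)\) and the \(u_k\), \(k\in K\).  Its projector has
derivative \(P'=uu'^T+u'u^T\), which maps \(V(\theta)\) and its complement
into each other.

By Weyl's inequality, \(\Theta(V(\theta))\) is Lipschitz in \(\theta\),
uniformly in \(U\).  Call \(V\) regular if the numbers of distinct Ritz
values on \(V\) and on \(V^\perp\) both attain their maxima over the
Grassmannian.  For a symmetric matrix \(M\), the number of distinct
eigenvalues is the rank of the Hankel matrix with entries \(\tr M^{a+b}\),
\(0\leq a,b<m\).  For our two compressions, the minors of this matrix are
real analytic on the connected Grassmannian.  Almost every subspace is
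therefore regular.  Near a regular subspace the multiplicities are constant,
so \(\Theta\) is smooth and the first-order eigenvalue formula holds with any
unit eigenvector.

Fix \(\theta\in(0,\pi/2)\) and write \(V=V(\theta)\).  For a coordinate
\(\Theta_a\), choose measurably from \(V\) a corresponding unit Ritz vector
\(v\), with Ritz value \(\nu\).  Almost surely, the derivative of \(\nu\) is
\(2(v^Tu)(v^TCu')\) if \(v\in V\), and \(-2(v^Tu')(v^TCu)\) if
\(v\in V^\perp\).  In both cases,
\begin{equation}
 \partial_\theta\Theta_a(V(\theta))=2g_a,
 \qquad g_a=v^TCP'v.
\end{equation}

Let \(\cR=I_m-2vv^T\).  The involution \(U\mapsto\cR U\) preserves \(V\) and
the conditional Haar law given \(V\).  It replaces \(P'\) by \(\cR P'\cR\)
and reverses \(g_a\), because \(P'v\perp v\).  The vector \(Cv-\nu v\) lies
in whichever of \(V,V^\perp\) does not contain \(v\).  By \eqref{eq:Au} and
the symmetry of \(A\), the component of \(Av\) in that space is \(d\,P'v\).
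Hence
\[
 \tfrac12\tr(CA)-\tfrac12\tr(C\cR A\cR)
 =2(Cv-\nu v)^TAv=2d\,g_a.
\]
Pairing \(U\) with \(\cR U\) gives
\(\E_\Lambda[g_a\mid V]=\E_\Lambda[g_a\tanh(d\,g_a)\mid V]\).  For smooth
nondecreasing \(F\), dominated convergence now yields
\begin{equation}
 \partial_\theta\,\E_\Lambda F(\Theta(V(\theta)))
 =2\sum_{a=1}^m\E_\Lambda\bigl[
    \partial_aF(\Theta(V))\,g_a\tanh(d\,g_a)\bigr]\geq0.
\end{equation}
Integration over \([0,\pi/2]\) proves the first comparison.  Jacobi's
identity for complementary minors gives
\[
 \det(Q_I^T\Sigma Q_I)
 =\det\Sigma\prod_{b=1}^{m-q}\bigl(\sigma^{-2}-\nu_b(V_I^\perp)\bigr).
\]
Each factor is positive and nondecreasing in \(\Theta\), which proves the
second.
\end{proof}

If \(B\) is a multiple of a projector and \(q\leq\dim\ker B\), the numbers
\(\nu_a(V)/c_2\) are the squared sines of the principal angles between \(V\)
and the clean null space.  In that case the theorem orders all these angles
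jointly, and hence also the aggregate risk \(\tr(Q_I^T\Sigma Q_I)\).

\section{Size of the ranking at small and large noise}

By Corollary~\ref{cor:ensemble}, the gap \(\varepsilon_j-\varepsilon_i\)
equals the area between the distribution functions of \(R_i\) and \(R_j\).
The following identity cancels the terms common to both ranks before any
limit is taken.

\begin{prop}[Exact gap identity]
\label{prop:gap}
For \(i<j\),
\begin{equation}
 \boxed{\varepsilon_j-\varepsilon_i
 =\E\bigl[(\lambda_j-\lambda_i)(u_i^TBu_j)(u_i^TCu_j)\bigr].}
 \label{eq:gap}
\end{equation}
\end{prop}

\begin{proof}
Replacing \((u_i,u_j)\) by \((u(\theta),u'(\theta))\) preserves Haar measure.
At \(\theta=0\), the derivative of \(u_i^TBu_j\) is \(R_j-R_i\), and the
derivative of the exponent in \eqref{eq:law} is
\(-(\lambda_j-\lambda_i)u_i^TCu_j\).  Integrate by parts and average over
\(\Lambda\).
\end{proof}

For the rest of this section, let \(H\) have full column rank \(n\geq1\), and
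assume \(q_0=m-n\geq2\) and \(\tau\geq m\).  Let \(\bar\mu_i\) and
\(\bar\omega_i\) be the expected \(i\)-th smallest eigenvalues of
\(\operatorname{Wishart}_{q_0}(\tau-n,I)\) and
\(\operatorname{Wishart}_m(\tau,I)\), respectively.  Both sequences increase
strictly and depend only on the dimensions.

\begin{prop}[Endpoint gaps in closed form]
\label{prop:endpoints}
If \(\tau\geq n+4\) and \(i<j\leq q_0\), then
\begin{equation}
 \boxed{\lim_{\sigma\downarrow0}
 \frac{\varepsilon_j-\varepsilon_i}{\sigma^4}
 =\frac{(\tau-1)(\bar\mu_j-\bar\mu_i)\tr B^+}
       {(\tau-n)(\tau-n-1)(\tau-n-3)},}
 \label{eq:small}
\end{equation}
where \(B^+\) is the pseudoinverse.  Under the same condition on \(\tau\),
\(\varepsilon_i/\sigma^2\to(\tau-1)/(\tau-n-1)\) for every \(i\leq q_0\).
For all \(i<j\leq m\),
\begin{equation}
 \boxed{\lim_{\sigma\to\infty}\sigma^2(\varepsilon_j-\varepsilon_i)
 =(\bar\omega_j-\bar\omega_i)\,
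  \frac{m\tr B^2-(\tr B)^2}{(m-1)m(m+2)}.}
 \label{eq:large}
\end{equation}
\end{prop}

\begin{proof}
Choose coordinates in which \(B=0\oplus B_1\), with \(B_1\) positive and
diagonal, and put \(\Sigma_1=B_1+\sigma^2I_n\).  Using fixed independent
standard Gaussian matrices \(G_0\) and \(G_1\), write
\[
 \widetilde Z=\begin{pmatrix}\sigma G_0\\ \Sigma_1^{1/2}G_1\end{pmatrix},
 \qquad
 u_i=\begin{pmatrix}x_i\\ \sigma\Sigma_1^{-1/2}y_i\end{pmatrix},
 \qquad S=G_1G_1^T.
\]
The inverse Wishart moments \cite{vonrosen}, valid for \(\tau\geq n+4\), are
\begin{equation}
 \E S^{-1}=\frac{I_n}{\tau-n-1},
 \qquad
 \E S^{-2}=\frac{(\tau-1)I_n}{(\tau-n)(\tau-n-1)(\tau-n-3)}.
 \label{eq:inverse}
\end{equation}
For \(i\leq q_0\), the min--max principle gives
\(\|G_0^Tx_i+G_1^Ty_i\|_2^2=\lambda_i/\sigma^2\leq\|G_0\|_2^2\).  Therefore
\begin{equation}
 \|y_i\|_2^2\leq4\|G_0\|_2^2\|S^{-1}\|_2.
 \label{eq:ybound}
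\end{equation}
In these coordinates, \eqref{eq:gap} reads
\begin{equation}
 \frac{\varepsilon_j-\varepsilon_i}{\sigma^4}
 =\E\Bigl[\frac{\lambda_j-\lambda_i}{\sigma^2}
   (y_i^TB_1\Sigma_1^{-1}y_j)(y_i^TB_1\Sigma_1^{-2}y_j)\Bigr].
 \label{eq:scaled-gap}
\end{equation}
The integrand is bounded in absolute value by
\(16\|B_1^{-1}\|_2\|G_0\|_2^6\|S^{-1}\|_2^2\), which is integrable and does
not depend on \(\sigma\).

The two blocks of the eigenvector equation are
\[
 G_0(G_0^Tx_i+G_1^Ty_i)=\frac{\lambda_i}{\sigma^2}x_i,
 \qquad
 G_1(G_0^Tx_i+G_1^Ty_i)=\lambda_i\Sigma_1^{-1}y_i.
\]
The triples \((\lambda_i/\sigma^2,x_i,y_i)\), \(i\leq q_0\), stay bounded as
\(\sigma\downarrow0\).  Any joint limit point \((\mu_i,x_i^0,y_i^0)\) has
orthonormal \(x_i^0\) and satisfies
\[
 y_i^0=-S^{-1}G_1G_0^Tx_i^0,
 \qquad Wx_i^0=\mu_ix_i^0,
 \qquad W=G_0(I_\tau-G_1^TS^{-1}G_1)G_0^T.
\]
This is the splitting matrix of \cite{lcp}.  Given \(G_1\), it has law
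\(\operatorname{Wishart}_{q_0}(\tau-n,I)\) and is independent of
\(G_1G_0^T\).  Its spectrum is simple almost surely, so the limits are unique
up to signs, which cancel in \eqref{eq:scaled-gap}.  Choose the \(x_i^0\) as
functions of \(W\).  Given \((G_1,W)\), the \(y_i^0\) are then independent
\(\mathcal N(0,S^{-1})\) vectors.  By dominated convergence,
\eqref{eq:scaled-gap} tends to
\[
 (\bar\mu_j-\bar\mu_i)\,\E\tr(S^{-1}B_1^{-1}S^{-1}),
\]
and \eqref{eq:inverse} gives \eqref{eq:small}.  Likewise, \eqref{eq:ybound}
gives
\(\varepsilon_i/\sigma^2=1+\E[y_i^TB_1\Sigma_1^{-1}y_i]\to1+\E\tr S^{-1}\).

For large noise, realize \(\widetilde Z=\Sigma^{1/2}G\) with a fixed standard
Gaussian matrix \(G\).  Then \(A/\sigma^2\to GG^T\) and \(\sigma^4C\to B\).
After multiplication by \(\sigma^2\), the integrand in \eqref{eq:gap} is
bounded by a constant times \(\|G\|_2^2\), uniformly in \(\sigma\geq1\).  The
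matrix \(GG^T\) has simple spectrum almost surely, with an independent Haar
eigenframe \([o_1,\ldots,o_m]\).  The limit is therefore
\((\bar\omega_j-\bar\omega_i)\E(o_1^TBo_2)^2\).  Finally,
\[
 (m-1)\E(o_1^TBo_2)^2
 =\E[o_1^TB^2o_1]-\E(o_1^TBo_1)^2
 =\frac{\tr B^2}{m}-\frac{(\tr B)^2+2\tr B^2}{m(m+2)},
\]
which proves \eqref{eq:large}.
\end{proof}

Since the expected risks are ordered at every noise level, the normalized
rank spread of \cite{lcp} is
\[
 \Delta_{\mathrm{rank}}(\sigma)
 =\frac{\varepsilon_{q_0}-\varepsilon_1}
       {(\varepsilon_1^2+\cdots+\varepsilon_{q_0}^2)^{1/2}}.
\]

\begin{coro}[Explicit equal--ranked--equal law]
\label{cor:spread}
Let \(\tau\geq\max(m,n+4)\).  Then
\(\Delta_{\mathrm{rank}}\sim K_0\sigma^2\) as \(\sigma\downarrow0\), and
\(\Delta_{\mathrm{rank}}\sim K_\infty\sigma^{-4}\) as \(\sigma\to\infty\),
where
\begin{align}
 K_0&=\frac{(\bar\mu_{q_0}-\bar\mu_1)\tr B^+}
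          {\sqrt{q_0}\,(\tau-n)(\tau-n-3)}>0,\\
 K_\infty&=\frac{(\bar\omega_{q_0}-\bar\omega_1)\,[m\tr B^2-(\tr B)^2]}
               {\sqrt{q_0}\,(m-1)m(m+2)}>0.
\end{align}
As \(\delta_{\mathrm{vis}}\downarrow0\), the infimum and supremum of
\(\{\sigma:\Delta_{\mathrm{rank}}(\sigma)>\delta_{\mathrm{vis}}\}\) are
asymptotic to \((\delta_{\mathrm{vis}}/K_0)^{1/2}\) and
\((K_\infty/\delta_{\mathrm{vis}})^{1/4}\), respectively.
\end{coro}

\begin{proof}
Combine Proposition~\ref{prop:endpoints} with
\(\varepsilon_i=\sigma^2+O(1)\) at large noise.  The spread is positive by
Corollary~\ref{cor:ensemble}.  It is continuous because the law of
\(\widetilde Z\) is continuous in total variation.  It is thus bounded away
from zero on compact subsets of \((0,\infty)\), and the two endpoint laws
determine the crossings.
\end{proof}

In the normalization of \cite{lcp}, the constants are
\(C_2=K_0\|H\|_2^2\) and \(C_H=K_\infty/\|H\|_2^4\).

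\begin{observation}[Scope of the ranking results]
For general \(\Sigma\), we do not claim stochastic dominance of the aggregate
risk \(\tr(Q_I^T\Sigma Q_I)\) when \(2\leq q\leq m-2\).  Its expectation is
ordered by linearity, and Theorem~\ref{thm:inversion} applies to it whenever
one retained direction is exchanged.

Some assumption on the signal distribution is necessary.  Take \(m=3\),
\(\tau\geq3\), and \(H=[e_2,\sqrt3\,e_3]\), where the \(e_k\) are coordinate
vectors.  Keep the first row of \(X\) Gaussian.  Let the entries of the second
row be independent, equal to \(\pm\eta^{-1/2}\) with probability \(\eta/2\)
each, and zero otherwise.  As \(\eta\downarrow0\), the training law converges
in total variation to the Gaussian model with signal covariance
\(e_2e_2^T\).  In that model \(w_i=\E(e_2^Tu_i)^2\) increases strictly.  By
symmetry between \(e_1\) and \(e_3\), the true expected risks tend to
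\(\sigma^2+w_i+\frac32(1-w_i)\).  Their order is therefore reversed for small
\(\eta\).
\end{observation}

\section{Relation to earlier ordering results}

The closest result is the theorem of Li, Cohen and Puzis \cite{lcp}.  We take
from it the model, the conditioning on sample eigenvalues, and the column
exchange used in our optimality argument.  The cumulative overlaps, the
independence argument for \(W\), and the common small-noise limit of
\(\varepsilon_i/\sigma^2\) also appear there.  Order questions for the same
angular law go back to Sheena and Takemura \cite{st}.  They work with Stein's
loss, which involves the form \(u_i^T\Sigma^{-1}u_i\) that occurs in the
exponent.  The risk \(u_i^T\Sigma u_i\) does not occur there, and
Proposition~\ref{prop:ritz} supplies the link between the two.

The variables \(R_i\) are also the oracle eigenvalues of nonlinear covariance
shrinkage, whose high-dimensional limit was found by Ledoit and P\'ech\'e
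\cite{lp}.  Shimizu and Wang \cite{sw} give a series for the finite-sample
joint density of the leading sample eigenvectors.  Matsuda \cite{matsuda}
proves strict stochastic monotonicity of noncentral Wishart eigenvalues in
the noncentrality.  That result varies the population and compares
eigenvalues, whereas ours fixes the population and compares eigenvectors.  We
know of no earlier comparison of the laws of all the \(R_i\), or of their
order within a sample, for a general covariance.

Three devices in the proofs have older sources.  The pair sums in
Proposition~\ref{prop:ritz} are Chebyshev's covariance identity.  Extracting
two-valued spins from a continuous model by reflections is familiar from
Wolff's cluster algorithm \cite{wolff}; here the choice of Ritz vectors as
reflection axes makes the spins independent.  The rotation in
Theorem~\ref{thm:subspace} is a reparametrized trajectory of Brockett's
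double-bracket flow \cite{brockett}.

\section{Conclusion}

Under Gaussian training, SVD rank orders the distribution of the
generalization risk for every signal spectrum.  The order is also informative
in a single trial: each pair of directions with distinct singular values is
ranked correctly more often than not, and large inversions are exponentially
unlikely.  Both facts follow from conditionally independent signs whose
biases all point the same way.  A related reflection orders the generalized
variances of retained subspaces.  The separation between the risk
distributions of the null directions has exact order \(\sigma^4\) at small
noise and \(\sigma^{-2}\) at large noise, under the sample-size conditions of
Corollary~\ref{cor:spread}.  The signal enters the first constant through
\(\tr B^+\) and the second through the variance of the spectrum of \(B\).

\end{document}
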